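\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{ass}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\sX}{\mathsf X}
\newcommand{\se}{\mathsf e}
\newcommand{\su}{\mathsf u}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\COST}{\mathrm{COST}}

\begin{document}

\begin{center}
{\Large\bf Instance-optimal unbiased estimation of posterior expectations and other nonlinear targets\\[2pt] on convex classes of simulators}
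\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how much efficiency is lost by requiring a Monte Carlo estimator to be exactly unbiased. The setting is a simulator, known to lie in a convex class, whose independent draws are probed adaptively by queries of differing cost. Only queries are charged, the answers lie in a countable set, and finitely many queries are available below any given cost. Suppose that a target, which may depend on the simulator in any nonlinear way, has one unbiased estimator with bounded expected cost and uniformly integrable square. We prove that a single sequence of exactly unbiased estimators is then asymptotically optimal at every simulator in the class. Its product of variance and cost is no larger than the product of mean squared error (MSE) and cost that any method, biased or not, can maintain on a neighbourhood of that simulator. If the given estimator only has a bounded second moment, the same holds outside a meagre set. For bounded posterior expectations with normalizing constant bounded above and below, no unbiased estimator has to be given: it suffices that some method has complexity MSE$^{-1}$, with a bounded constant, on one open set. In particular, under the assumptions of randomized multi-index sequential Monte Carlo, the remaining ratio bias can be removed while matching the best tuning of that method on each instance. These are existence theorems. Examples show that convexity, the finiteness condition and, for general targets, the initial unbiased estimator cannot be dropped.
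\end{abstract}

\section{Introduction}

In a Bayesian inverse problem with prior $\pi_0$ and likelihood $L$, the posterior expectation of a quantity of interest $\varphi$ is a ratio,
\begin{equation}
\pi(\varphi)=\frac{f(\varphi)}{Z},\qquad f(\varphi)=\int_\sX\varphi L\,d\pi_0,\qquad Z=f(1).
\end{equation}
Often $L$ and $\varphi$ are available only through approximations whose cost grows with their accuracy. Multilevel and multi-index Monte Carlo \cite{giles,hnt} combine such approximations so that, under suitable rate conditions, the cost is proportional to MSE$^{-1}$. This is called the canonical complexity. It was obtained for multi-index sequential Monte Carlo (MISMC) in \cite{jlwy}.

Randomizing the resolution removes the discretization bias \cite{mcleish,rg}. Liang, Yang, Cotter and Law \cite{lycl} used this idea to construct the randomized MISMC (rMISMC) estimator, which keeps the canonical complexity and needs no index set. Two points remain after their work. Their estimator is a ratio of unbiased estimators, so it is still biased. Also, in their experiments on log Gaussian models its constant is larger than that of MISMC with a total degree index set, and they suggest that some increase is to be expected from an estimator with infinitely many terms. The bias of a ratio, or of another smooth function of means, can be removed by further randomization \cite{booth,bg,jll,ccs}, which brings further variance and cost. This raises the question of whether exact unbiasedness has an intrinsic price.

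The usual measure of efficiency is the product of variance and expected cost \cite{gw}, and the known answers compare a particular unbiased scheme with the biased scheme from which it was derived. Vihola \cite{vihola} showed that stratified debiasing can match the asymptotic variance of multilevel Monte Carlo. Unbiased Markov chain Monte Carlo (MCMC) can approach the efficiency of the underlying chain \cite{joa,pp}, and self-normalized importance sampling is compared with its debiased version in \cite{djkw}. Parallel completion times are compared in \cite{wbg}. The closest classical results concern fixed samples that are observed in full. There, unbiased estimators are improved by symmetrization \cite{hoeffding}, and the best of them are asymptotically efficient in exponential families \cite{portnoy}, although not in every model \cite{pfanzagl}.

We compare unbiased estimators with \emph{all} methods that have the same access to the problem, for \emph{any} target, and \emph{instance by instance}. The competitors may be biased, adaptive or interacting, and may be designed for the instance at hand. They are only required to keep their constant on some neighbourhood of it. On a convex class of simulators, Theorem~\ref{thm:main} shows that one unbiased estimator with bounded expected cost and uniformly integrable square, however inefficient, can be replaced by unbiased estimators that asymptotically match every competitor at every instance. Theorem~\ref{thm:ratio} shows that for posterior expectations, under boundedness conditions, the initial unbiased estimator is not needed. The main observation is that a target with such an estimator is locally the sum of an affine target and a remainder that can be estimated without bias at negligible expense.

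The affine part is treated by convex duality. This follows Barankin \cite{barankin}, Donoho and Liu \cite{dl} and especially Polyanskiy and Wu \cite{pw}, who showed that sample means are minimax up to a universal factor for affine functionals on compact convex classes when the observation scheme is fixed. That interleaving queries to many samples gives no advantage is known up to constant factors for Boolean functions \cite{bdb,bdg}, and with the sharp constant for treatment assignment designs \cite{armstrong}. Our lower bound combines a martingale argument of the kind used in \cite{armstrong} with the van Trees inequality \cite{gl}.

The theorems concern the cost of queries, with arithmetic and auxiliary random numbers free. They are asymptotic and give no rate of approach to the optimal constant. One step uses compactness, so the optimal estimator is shown to exist but is not given in closed form.

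Section~\ref{sec:problems} describes two problems to keep in mind. Section~\ref{sec:main} sets up the model and states the results. Section~\ref{sec:examples} applies them to the two problems and shows what happens when a hypothesis is removed. The appendix contains all proofs.

\section{Motivating problems}\label{sec:problems}

\subsection{Multi-index Bayesian inference}\label{sec:bayes}

Fix $D\ge1$, $C\ge1$ and rates $\beta_i>\gamma_i>0$ for $i=1,\dots,D$. An instance consists of a probability space $(\sX,\pi_0)$, a proposal kernel $M$ that is reversible for $\pi_0$, and measurable functions $L_\alpha,\varphi_\alpha$ on $\sX$ for $\alpha\in\bbZ_+^D$. These functions are the output of a numerical solver, and we take their values to be rational. Write $\Delta=\Delta_D\circ\cdots\circ\Delta_1$, where $\Delta_ig_\alpha=g_\alpha-g_{\alpha-e_i}$ and terms with a negative index are zero. As in \cite{lycl}, we assume
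\begin{equation}\label{eq:rates}
C^{-1}\le L_\alpha\le C,\qquad|\varphi_\alpha|\le1,\qquad
\int_\sX\big(\Delta(L_\alpha\zeta_\alpha)\big)^2d\pi_0\le C\,2^{-\alpha\cdot\beta}\quad\text{for }\zeta\in\{\varphi,1\}.
\end{equation}
The series $f(\zeta)=\sum_\alpha\int\Delta(L_\alpha\zeta_\alpha)\,d\pi_0$ converges absolutely. Summing it over cubes shows that $|f(\varphi)|\le C$ and $Z=f(1)\in[C^{-1},C]$. The target is $\pi(\varphi)=f(\varphi)/Z$.

An algorithm may sample points from $\pi_0$. At any point $x$ that it holds, it may generate a new point from $M(x,\cdot)$ at cost $1$, or evaluate $(L_\alpha(x),\varphi_\alpha(x))$ at cost $2^{\alpha\cdot\gamma}$. It sees the points only through these evaluations. This covers importance sampling, Metropolis chains with proposal $M$, SMC samplers with such moves, and their multilevel and multi-index versions. It does not cover methods that use the geometry of $\sX$, such as quasi-Monte Carlo.

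\subsection{Equilibrium expectations}\label{sec:equilibrium}

Let the states be the dyadic rationals in $[0,1]$, and fix $d\ge1$. An instance is the law of a random map $\Phi$ of the states that has Lipschitz constant at most $1/2$ and lengthens binary expansions by at most $d$ digits. An algorithm may sample independent copies $\Phi_1,\Phi_2,\dots$ and evaluate any of them at a state with $k$ digits at cost $k+1$. The target is the equilibrium mean of the associated Markov chain,
\begin{equation}
\lim_{n\to\infty}\bbE[X_n],\qquad X_n=\Phi_1\circ\cdots\circ\Phi_n(0),\quad X_0=0.
\end{equation}
As a function of the law of $\Phi$, this is a limit of polynomials of increasing degree. It is a simple case of the problem studied in \cite{gr}.

\section{Instance-optimal unbiased estimation}\label{sec:main}

\subsection{Simulators and algorithms}

Queries $q$ and answers $a$ range over countable sets. A \emph{record} is a finite word $h=q_1a_1\cdots q_ka_k$. Putting the query $q$ after the record $h$ costs $c(h,q)\in[1,\infty]$. An infinite cost means that the query is not allowed, and we consider only allowed queries. A \emph{simulator} is a function $P$ from records to $[0,1]$ such that
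\[
P(\emptyset)=1,\qquad\sum_aP(hqa)=P(h).
\]
Thus $P(h)$ is the probability that one draw gives the answers in $h$ to the queries in $h$. We are given a nonempty class $\cP$ of simulators, and a \emph{target} is any function $R:\cP\to\bbR$.

\begin{ass}\label{ass:main}
The class and the costs satisfy the following.
\begin{itemize}
\item[(M)] $\cP$ is convex, that is, closed under finite mixtures.
\item[(F)] For every record $h$ and every $b<\infty$, the set $\{q:c(h,q)\le b\}$ is finite.
\end{itemize}
\end{ass}

Classes defined by pathwise bounds and moment bounds, such as \eqref{eq:rates}, satisfy (M). Condition (F) holds whenever a query costs at least the number of symbols needed to write it in a finite alphabet.

An \emph{algorithm} has a random seed and infinitely many draws, whose records $h_1,h_2,\dots$ are initially empty. At each step it uses the seed and all previous answers, measurably, either to stop with a real output or to choose a draw $i$ and a query $q$. In the second case it pays $c(h_i,q)$, and $h_i$ becomes $h_iqa$ with probability $P(h_iqa)/P(h_i)$. We use the same letter for an algorithm and its output, and $\COST_P$ denotes expected total cost.

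The \emph{transcript} $\tau$ of a run is its list of choices and answers. There are countably many finite transcripts, and
\begin{equation}\label{eq:transcript}
\bbP_P(\tau)=s(\tau)\prod_iP(h_i(\tau)),
\end{equation}
where $s(\tau)$ is the probability that the seed leads to the choices in $\tau$ when the answers in $\tau$ are supplied. This holds for partial as well as complete transcripts. The conditional law of the seed, and hence of the output, given a complete transcript does not depend on $P$.

We give $\cP$ the topology of pointwise convergence. A \emph{box} is a nonempty set
\begin{equation}\label{eq:box}
\cB=\{P\in\cP:|P(h)-x_h|<r\text{ for all }h\in H\},
\end{equation}
where $H$ is finite and $r$ and the $x_h$ are rational. Boxes form a countable base of the topology, and under (M) they are convex.

\subsection{The efficiency bound}

A \emph{method} is a sequence of algorithms $(A_N)_{N\ge1}$. Its loss for the target $R$ is
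\begin{equation}
\cL_N(A_N,P)=N\,\MSE_P(A_N)+\frac1N\COST_P(A_N),\qquad\MSE_P(A_N)=\bbE_P[(A_N-R(P))^2],
\end{equation}
and the loss is infinite when the expected cost is. For a box $\cB$ and for $P\in\cP$, define
\begin{equation}\label{eq:kappa}
\se(R,\cB)=\inf_{(A_N)}\ \sup_{Q\in\cB}\ \limsup_{N\to\infty}\cL_N(A_N,Q),\qquad
\kappa(P)=\frac14\inf_{\cB\ni P}\se(R,\cB)^2 .
\end{equation}

The loss is an additive form of the usual product criterion. On the one hand, $\MSE\times\COST\le\cL_N^2/4$. On the other hand, suppose that $v,c>0$ and that some method has
\[
\MSE_Q(A_N)\le\frac{v+o(1)}N,\qquad\COST_Q(A_N)\le(c+o(1))N
\]
for each $Q$ in a neighbourhood of $P$. Replacing $N$ by $\lceil N\sqrt{v/c}\,\rceil$ shows that $\kappa(P)\le vc$. No uniformity in $Q$ is required, and the method may fail outside the neighbourhood. Some neighbourhood is needed in order to exclude the algorithm that simply outputs the number $R(P)$.

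We call an algorithm $Y$ a \emph{proper estimator} of $R$ if $\bbE_P[Y]=R(P)$ for every $P\in\cP$, and $\bbE_P[Y^2]$ and $\COST_P(Y)$ are bounded on $\cP$. Put
\begin{equation}
W_P(Y)=\Var_P(Y)+\COST_P(Y),\qquad\su(R,\cB)=\inf_{Y\text{ proper}}\ \sup_{P\in\cB}W_P(Y).
\end{equation}
The estimators in this infimum are unbiased on all of $\cP$, although they are assessed only on $\cB$. Both $\se$ and $\su$ can only decrease when the box shrinks. By averaging $N$ copies of a proper estimator, and by adding independent outputs, we obtain
\begin{equation}\label{eq:rules}
\begin{gathered}
\se(R,\cB)\le\su(R,\cB),\\
\su(R\pm T,\cB)\le\su(R,\cB)+\su(T,\cB),\qquad\se(R\pm T,\cB)\le\se(R,\cB)+\su(T,\cB).
\end{gathered}
\end{equation}
If $Y$ is proper, then so is $t^{-1}$ times the sum of a Poisson$(t)$ number of copies of $Y$. This estimator has variance $\bbE_P[Y^2]/t$ and cost $t\,\COST_P(Y)$. Optimizing over $t>0$ gives
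\begin{equation}\label{eq:balance}
\su(R,\cB)\le2\Big(\sup_{P\in\cB}\bbE_P[Y^2]\ \sup_{P\in\cB}\COST_P(Y)\Big)^{1/2}.
\end{equation}

\subsection{Random sample size estimators}

Affine targets will be estimated by sums with a random number of terms, as in \cite{lycl}. Here the queries put to a draw may depend on that draw's earlier answers. We describe the rule by flows, as in the sequence form of a game \cite{kms}.

A \emph{design} gives a weight $\rho(h,q)\ge0$ to each allowed pair. With $\bar\rho(\emptyset)=\sum_q\rho(\emptyset,q)$ and $\bar\rho(hqa)=\rho(h,q)$, we require
\begin{equation}\label{eq:flow}
\bar\rho(\emptyset)<\infty,\qquad\sigma(h):=\bar\rho(h)-\sum_q\rho(h,q)\ge0 .
\end{equation}
Let $y\in\bbR$, and let $m$ be a real function on records that vanishes wherever $\sigma$ does. The triple $Y=(y,\rho,m)$ defines Algorithm~\ref{alg:linear}.

\begin{algorithm}[h]
\caption{Random sample size estimator $Y=(y,\rho,m)$}\label{alg:linear}
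\begin{algorithmic}[1]
\State Open a Poisson number of draws, with mean $\bar\rho(\emptyset)$.
\State Treat the draws independently. At record $h$, put query $q$ with probability $\rho(h,q)/\bar\rho(h)$, or close the draw with probability $\sigma(h)/\bar\rho(h)$.
\State Output $y+\sum_im(h_i)/\sigma(h_i)$, where $h_i$ is the final record of draw $i$.
\end{algorithmic}
\end{algorithm}

On average $\bar\rho(h)P(h)$ draws reach $h$, and $\sigma(h)P(h)$ are closed there. Hence
\begin{equation}\label{eq:lincost}
\COST_P(Y)=\sum_{h,q}P(h)\rho(h,q)c(h,q)\ge\bar\rho(\emptyset).
\end{equation}
If this is finite, every draw is eventually closed, so $\sum_h\sigma(h)P(h)=\bar\rho(\emptyset)$. The compound Poisson formulas then give, with $0/0=0$,
\begin{equation}\label{eq:linmoments}
\Var_P(Y)=\sum_hP(h)\frac{m(h)^2}{\sigma(h)},\qquad\bbE_P[Y]=y+\sum_hP(h)m(h),
\end{equation}
the second whenever the first is finite. These three quantities are affine in $P$. As functions of the triple, the mean is linear, and $W_P$ is convex and positively homogeneous.

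\subsection{Theoretical results}\label{sec:theory}

We begin with affine targets, for which bias and interaction between draws bring no gain on any box.

\begin{prop}\label{prop:affine}
Suppose that Assumption~\ref{ass:main} holds, that $S:\cP\to\bbR$ is affine, and that $\se(S,\cB)<\infty$. Then $S$ has a proper estimator $Y$ of the form of Algorithm~\ref{alg:linear} with $W_P(Y)\le\se(S,\cB)$ for all $P\in\cB$. In particular, $\su(S,\cB)=\se(S,\cB)$.
\end{prop}
\begin{proof}See Appendix~\ref{app:affine}.\end{proof}

Say that $R$ is \emph{linearizable at $P_0$} if
\begin{equation}
\inf\{\su(R-S,\cB):S\text{ affine},\ \cB\ni P_0\}=0 .
\end{equation}
The remainder $R-S$ must thus be estimable without bias on the whole class, with arbitrarily small variance and cost near $P_0$. This property is a consequence of unbiasedness itself, and no smoothness of $R$ has to be assumed.

\begin{prop}\label{prop:linearize}
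Let $Y$ be a proper estimator of $R$. Then $R$ is linearizable at every point of continuity of $P\mapsto\Var_P(Y)$. The other points form a meagre subset of $\cP$. There are no other points if $Y^2$ is uniformly integrable, that is, if
\begin{equation}\label{eq:ui}
\lim_{b\to\infty}\ \sup_{P\in\cP}\bbE_P[Y^2;|Y|>b]=0 .
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{app:linearize}.\end{proof}

By a \emph{posterior ratio} we mean a target $R=F/Z$, where $F$ and $Z$ are bounded affine functions on $\cP$ and $Z\ge Z_{\min}>0$. Part (i) of the next result says that a canonical method for such a ratio always yields an unbiased estimator of the normalizing constant, even if the method never refers to that constant.

\begin{prop}\label{prop:ratio}
Suppose that Assumption~\ref{ass:main} holds, and let $R=F/Z$ be a posterior ratio.
\begin{itemize}
\item[(i)] If $R$ is not constant and $\kappa(P_*)<\infty$ for some $P_*\in\cP$, then $F$ and $Z$ have proper estimators.
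\item[(ii)] If $F$ and $Z$ have proper estimators, then $R$ has one and is linearizable at every point.
\end{itemize}
\end{prop}
\begin{proof}See Appendix~\ref{app:ratio}.\end{proof}

Estimators adapted to different boxes are combined through a pilot run. This creates no bias, since each of them is unbiased on all of $\cP$.

\begin{prop}\label{prop:select}
If $R$ has a proper estimator, then it has proper estimators $U_1,U_2,\dots$ such that, whenever $P_N\to P$ in $\cP$,
\[
\limsup_{N\to\infty}\cL_N(U_N,P_N)\le\inf_{\cB\ni P}\su(R,\cB).
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

We can now state the two main results. A sequence of proper estimators $(U_N)$ is \emph{optimal at $P$} if, for every sequence $P_N\to P$ in $\cP$,
\begin{equation}\label{eq:optimal}
\limsup_{N\to\infty}\Big(N\,\Var_{P_N}(U_N)+\frac1N\COST_{P_N}(U_N)\Big)\le2\sqrt{\kappa(P)}<\infty .
\end{equation}
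In that case the variance at $P$ is $O(1/N)$, the cost is $O(N)$, and
\begin{equation}\label{eq:product}
\limsup_{N\to\infty}\ \Var_P(U_N)\,\COST_P(U_N)\le\kappa(P).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, and let $R:\cP\to\bbR$ be any target that has a proper estimator $Y$. Then there is a single sequence of proper estimators of $R$ that is optimal at every $P$ outside a meagre subset of $\cP$. If $Y$ satisfies \eqref{eq:ui}, the sequence is optimal at every $P\in\cP$.
\end{theorem}

\begin{theorem}\label{thm:ratio}
Suppose that Assumption~\ref{ass:main} holds, and let $R$ be a posterior ratio. Then either $\kappa(P)=\infty$ for every $P\in\cP$, or there is a single sequence of proper estimators of $R$ that is optimal at every $P\in\cP$.
\end{theorem}
\begin{proof}Both theorems are proved in Appendix~\ref{app:main}.\end{proof}

Condition \eqref{eq:ui} holds, for example, if $Y$ has a bounded moment of some order above two. Theorem~\ref{thm:ratio} involves no convergence rates and no telescoping structure. Table~\ref{tab:compare} sets the results beside earlier guarantees.

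\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Estimator & Exactly unbiased & Constant compared with & Explicit\\
\hline
rMISMC ratio \cite{lycl} & no & (rate only) & yes\\
Stratified debiasing \cite{vihola} & yes & multilevel Monte Carlo & yes\\
Coupled MCMC \cite{joa} & yes & the underlying chain & yes\\
Theorems~\ref{thm:main} and \ref{thm:ratio} & yes & every method, as in \eqref{eq:kappa} & no\\
\hline
\end{tabular}
\caption{Efficiency guarantees for randomized estimators, each under its own assumptions.}\label{tab:compare}
\end{table}

\section{Examples}\label{sec:examples}

\subsection{Verification of the assumptions}

In Section~\ref{sec:bayes}, a draw is a point from $\pi_0$ together with the points later generated from it. A query names one of these points and asks for a proposal or an evaluation. Condition (F) holds because a record involves finitely many points and each $\gamma_i$ is positive. To mix two instances, take the disjoint union of their state spaces, weight the two priors accordingly, and keep $M$, $L_\alpha$ and $\varphi_\alpha$ on each part. The new instance satisfies \eqref{eq:rates}, and its simulator is the mixture of the two simulators. Thus (M) holds. The quantities $f(\varphi)$ and $Z$ are determined by the simulator and are affine in it, so $\pi(\varphi)$ is a posterior ratio.

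In Section~\ref{sec:equilibrium}, a draw is a random map, and (M) and (F) are immediate. Following \cite{gr}, choose $n\ge1$ with probability $2^{-n}$ and output $2^n(X_n-X_{n-1})$. This estimator is unbiased and bounded by $2$, and its cost given $n$ is $O(n^2)$. Theorem~\ref{thm:main} therefore gives unbiased estimators of the equilibrium mean that are optimal at every instance.

\subsection{Comparison with rMISMC}

We recall the estimator of \cite{lycl}. Sample $n/n_{\min}$ indices independently from a distribution $(p_\alpha)$, and let $n_\alpha$ be $n_{\min}$ times the number of occurrences of $\alpha$. Let $\mathbf L_\alpha$ be the maximum of the likelihoods appearing in $\Delta L_\alpha$. If $n_\alpha>0$, run an SMC sampler with $n_\alpha$ particles from $\pi_0$ through the measures $\mathbf L_\alpha^t\pi_0$, with $t$ increasing from $0$ to $1$. We use Metropolis moves with proposal $M$, and evaluate each point once at each index of the mixed difference. With $F_\alpha^{n_\alpha}$ the final unnormalized particle measure, set
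\begin{equation}\label{eq:rmismc}
\widehat F(\zeta)=\sum_{\alpha:\,n_\alpha>0}\frac{n_\alpha}{np_\alpha}\,F_\alpha^{n_\alpha}\Big(\frac{\Delta(L_\alpha\zeta_\alpha)}{\mathbf L_\alpha}\Big).
\end{equation}
A \emph{tuning} is a fixed choice of $n$, $n_{\min}$, the finite tempering schedule, the number of moves, and probabilities $p_\alpha>0$ with $\sum_\alpha2^{-\alpha\cdot\beta}/p_\alpha<\infty$ and $\sum_\alpha p_\alpha2^{\alpha\cdot\gamma}<\infty$. One admissible choice is $p_\alpha\propto2^{-\alpha\cdot(\beta+\gamma)/2}$.

\begin{cor}\label{cor:rmismc}
On the class of Section~\ref{sec:bayes}, there is a sequence of proper estimators $U_N$ of $\pi(\varphi)$ that is optimal at every instance. At every instance it satisfies
\begin{equation}\label{eq:tuning}
\limsup_{N\to\infty}\ \Var(U_N)\,\COST(U_N)\le\inf_{\rm tunings}\frac{\Var\big(\widehat F(\varphi)-\pi(\varphi)\widehat F(1)\big)}{Z^2}\,\COST(\widehat F).
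\end{equation}
\end{cor}
\begin{proof}See Appendix~\ref{app:rmismc}.\end{proof}

The expression on the right is the delta method constant of the rMISMC ratio estimator, and the tuning may be chosen with full knowledge of the instance. The class contains instances on which $M$ mixes badly, but \eqref{eq:tuning} holds for each instance separately, so any benefit from good mixing is retained.

\subsection{Necessity of the hypotheses}

In the following examples a draw allows a single query $n$, which tosses a coin with outcomes $\pm1$ and mean $\theta_n$. The simulator is an affine function of $\theta$. A toss costs $1$ unless stated otherwise.

\begin{prop}\label{prop:sharp}
In each of the following cases, $\kappa\le1$ on the whole class.
\begin{itemize}
\item[(a)] Take one coin, with $|\theta|\le1/2$ and $R=|\theta|$. Assumption~\ref{ass:main} holds, but $R$ has no proper estimator.
\item[(b)] Take $k\ge2$ coins with $|\theta_n|\le1/2$, at most one $\theta_n$ being nonzero, and $R=\sum_n\theta_n$. Only (M) fails. Every proper estimator has $\Var\times\COST\ge k^2$ at $\theta=0$.
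\item[(c)] Take coins $n=0,1,2,\dots$ with $|\theta_0|\le1/2$ and $|\theta_n-\theta_0|\le2^{-n}$, let coin $0$ cost $b>1$, and let $R=\theta_0$. Only (F) fails. Every proper estimator has $\Var\times\COST\ge b$ at $\theta=0$.
\end{itemize}
In (b) and (c), $R$ has an unbiased estimator with bounded output and bounded cost.
\end{prop}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Without (M) or (F), unbiasedness can therefore be possible and yet lose an arbitrarily large factor. We do not know whether the meagre exceptional set in Theorem~\ref{thm:main} can always be removed when \eqref{eq:ui} fails.

\appendix

\section{Proofs}

\subsection{Proof relating to Proposition~\ref{prop:affine}}\label{app:affine}

Here $S$ is affine, $\cB$ is a box, and $e=\se(S,\cB)<\infty$. The first lemma shows that a bound on the Fisher information per unit cost of designs is a bound for all methods.

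\begin{lemma}\label{lem:information}
Let $P_t=P_0+t\dot P$ belong to $\cP$ for $t$ in an open interval $I\ni0$, with $|\dot P|\le KP_t$ on $I$ for a constant $K$. Put $\dot S=\frac d{dt}S(P_t)$ and $\xi_t=\dot P/P_t$, with $\xi_t=0$ where $P_t=0$. Suppose that for some $\lambda>0$, all $t\in I$ and all designs,
\begin{equation}\label{eq:infocost}
\sum_h\sigma(h)P_t(h)\xi_t(h)^2\le\lambda\sum_{h,q}P_t(h)\rho(h,q)c(h,q).
\end{equation}
Then every method for $S$ satisfies $\sup_{t\in I}\limsup_N\cL_N(A_N,P_t)\ge2|\dot S|/\sqrt\lambda$.
\end{lemma}

\begin{proof}
The bound on $\dot P$ implies that the support of $P_t$ does not depend on $t\in I$. Fix $t$, and let $A$ be an algorithm with finite expected cost under $P_t$. Since each step costs at least $1$, the number of steps is integrable.

For $P_t(h)>0$, define $\rho(h,q)P_t(h)$ to be the expected number of times that $A$ puts $q$ to a draw whose record is $h$. Put $\rho(h,q)=0$ otherwise. The expected number of draws that ever have the record $hqa$ is then $\rho(h,q)P_t(hqa)$. Each such draw is either queried again or ends with that record. Hence $\rho$ satisfies \eqref{eq:flow}, the expected number of draws ending at $h\ne\emptyset$ is $\sigma(h)P_t(h)$, and the sum on the right of \eqref{eq:infocost} equals $\COST_{P_t}(A)$.

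By \eqref{eq:transcript}, the score of the transcript is $\Xi_t=\partial_t\log\bbP_{P_t}(\tau)=\sum_i\xi_t(h_i)$, where $\xi_t(\emptyset)=0$. We have
\[
\sum_a\frac{P_t(hqa)}{P_t(h)}\,\xi_t(hqa)=\frac{\dot P(h)}{P_t(h)}=\xi_t(h),
\]
and each step changes only one record. So during the run both $\sum_i\xi_t(h_i)$ and $\sum_{i\ne j}\xi_t(h_i)\xi_t(h_j)$ are martingales started at $0$. The first has increments bounded by $2K$ and an integrable number of steps, so it converges in $L^2$. Also $\sum_i\xi_t(h_i)^2$ is at most $K^2$ times the number of steps. Stopping after $n$ steps and letting $n\to\infty$ gives
\begin{equation}\label{eq:score}
\bbE_{P_t}[\Xi_t]=0,\qquad
\bbE_{P_t}[\Xi_t^2]=\sum_h\sigma(h)P_t(h)\xi_t(h)^2\le\lambda\,\COST_{P_t}(A).
\end{equation}

Now suppose that a method has $\limsup_N\cL_N(A_N,P_t)<e'<\infty$ for all $t\in I$. By \eqref{eq:transcript}, $t\mapsto\cL_N(A_N,P_t)$ is a countable sum of nonnegative lower semicontinuous functions, so it is lower semicontinuous. The closed sets $\{t:\cL_N(A_N,P_t)\le e'\text{ for all }N\ge n\}$, $n\ge1$, cover $I$. By Baire's theorem, one of them contains a compact interval $I'$ of positive length. Let $N$ be at least the corresponding $n$.

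Let $w$ be the squared cosine probability density on $I'$. It vanishes at the endpoints, and $J_w=\int(w')^2/w$ is finite. Let $\bar a(\tau)$ be the conditional mean of $A_N$ given the complete transcript $\tau$. Integration by parts gives, for each $\tau$ of positive probability,
\[
\int\big(\bar a(\tau)-S(P_t)\big)\,\partial_t\big(w(t)\bbP_{P_t}(\tau)\big)\,dt=\dot S\int w(t)\bbP_{P_t}(\tau)\,dt .
\]
The derivative equals $w\,\bbP_{P_t}(\tau)(w'/w+\Xi_t)$. Sum over $\tau$, and use the Cauchy--Schwarz inequality, Jensen's inequality and \eqref{eq:score}. This yields the van Trees bound $\dot S^2\le\bar v\,(J_w+\lambda\bar c)$, where $\bar v$ and $\bar c$ are the $w$-averages of $\MSE_{P_t}(A_N)$ and $\COST_{P_t}(A_N)$. Therefore
\[
e'\ge N\bar v+\frac{\bar c}N\ge2\sqrt{\bar v\,(\bar c+J_w/\lambda)}-\frac{J_w}{\lambda N}\ge\frac{2|\dot S|}{\sqrt\lambda}-\frac{J_w}{\lambda N}.
\]
Letting $N\to\infty$ proves the lemma.
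\end{proof}

\begin{lemma}\label{lem:finite}
For any $Q_1,\dots,Q_k\in\cB$ and $\epsilon>0$, there is a triple $Y=(y,\rho,m)$ with $W_{Q_j}(Y)\le e+\epsilon$ and $|\bbE_{Q_j}[Y]-S(Q_j)|\le\epsilon$ for $j=1,\dots,k$.
\end{lemma}

\begin{proof}
The triples for which every $W_{Q_j}$ is finite form a convex cone $\mathcal Y$. Let $\mathcal C$ be the set of $(u,b)\in\bbR^k\times\bbR^k$ such that some $Y\in\mathcal Y$ has $u_j\ge W_{Q_j}(Y)-e$ and $b_j=\bbE_{Q_j}[Y]-S(Q_j)$ for all $j$. This set is convex, and we must show that its closure contains $0$.

Suppose it does not. Then there are $a,\mu\in\bbR^k$ and $\delta>0$ with $a\cdot u-\mu\cdot b\ge\delta$ on $\mathcal C$. Since $u$ can be increased freely, $a\ge0$. Taking $Y=0$, and then large multiples of any $Y\in\mathcal Y$, gives
\begin{equation}\label{eq:dual}
\sum_j\mu_jS(Q_j)>e\sum_ja_j,\qquad\sum_j\mu_j\bbE_{Q_j}[Y]\le\sum_ja_jW_{Q_j}(Y).
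\end{equation}
The constant estimators $\pm1$ show that $\sum_j\mu_j=0$. Both inequalities survive a small increase of every $a_j$, and multiplication of $(a,\mu)$ by a positive number. So we may assume that all $a_j>0$ and $\sum_ja_j=1$.

Put $P_t=\sum_j(a_j+t\mu_j)Q_j$, so that $\dot P=\sum_j\mu_jQ_j$ and $\dot S=\sum_j\mu_jS(Q_j)>e$. Choose $\vartheta\in(0,1)$ with $\vartheta\dot S>e$, and an open interval $I\ni0$ on which $a_j+t\mu_j\ge\vartheta a_j$ for all $j$. For $t\in I$ we have $P_t\in\cB$ and $|\dot P|\le KP_t$, with $K=\max_j|\mu_j|/(\vartheta a_j)$. By \eqref{eq:lincost}, \eqref{eq:linmoments} and \eqref{eq:dual},
\begin{equation}\label{eq:dual2}
\vartheta\sum_h\dot P(h)m(h)\le W_{P_t}(Y)\qquad\text{for all }Y\in\mathcal Y,\ t\in I.
\end{equation}

Take any design whose cost $c_t$ under $P_t$ is finite, and let $J$ be the left side of \eqref{eq:infocost}. Then $J\le K^2\bar\rho(\emptyset)<\infty$. The triple $(0,\rho,\tfrac\vartheta2\sigma\xi_t)$ has $W_{P_t}=\tfrac{\vartheta^2}4J+c_t$, and it lies in $\mathcal Y$ because $Q_j\le P_t/(\vartheta a_j)$. So \eqref{eq:dual2} reads $\tfrac{\vartheta^2}2J\le\tfrac{\vartheta^2}4J+c_t$, which is \eqref{eq:infocost} with $\lambda=4/\vartheta^2$. Lemma~\ref{lem:information} now gives $\se(S,\cB)\ge\vartheta\dot S>e$, a contradiction.
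\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Lemma~\ref{lem:finite} provides a net of triples $(y^\iota,\rho^\iota,m^\iota)$, indexed by an increasing nonempty finite subset of $\cB$ and a decreasing $\epsilon\in(0,1]$. By \eqref{eq:flow} and \eqref{eq:lincost}, all values of $\rho^\iota$ and $\sigma^\iota$ are at most $e+1$. If $P(h)>0$ for some $P\in\cB$, then eventually $m^\iota(h)^2\le(e+1)^2/P(h)$.

By Tychonoff's theorem we may pass to a subnet along which $\rho^\iota$ converges pointwise to some $\rho$, and $m^\iota(h)$ converges to a finite $m(h)$ for every such $h$. Put $m(h)=0$ on the remaining records. Sums of nonnegative terms are lower semicontinuous, so $\rho$ is a design.

Fix $P\in\cB$ and $h$ with $P(h)>0$. Eventually, for all $b>0$,
\[
\sum_{q:\,c(h,q)>b}\rho^\iota(h,q)\le\frac{e+1}{b\,P(h)}.
\]
By (F) the remaining queries are finite in number, so $\sum_q\rho^\iota(h,q)\to\sum_q\rho(h,q)$. Hence $\bar\rho^\iota(\emptyset)\to\bar\rho(\emptyset)$ and $\sigma^\iota(h)\to\sigma(h)$. The function $m^2/\sigma$ is lower semicontinuous if it is given the value $\infty$ when $\sigma=0\ne m$. It follows that $m(h)=0$ if $\sigma(h)=0$, and that the limit satisfies $W_P\le e$.

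Next we show that the means converge. Given $\delta>0$, choose a finite set $H$ of records with $P(h)>0$ such that $\sum_{h\notin H}\sigma(h)P(h)<\delta$. Eventually
\[
\sum_{h\notin H}\sigma^\iota(h)P(h)=\bar\rho^\iota(\emptyset)-\sum_{h\in H}\sigma^\iota(h)P(h)<\delta .
\]
The Cauchy--Schwarz inequality then gives $\sum_{h\notin H}P(h)|m^\iota(h)|\le\sqrt{(e+1)\delta}$, and the same bound holds for $m$. Thus $\sum_hP(h)m^\iota(h)\to\sum_hP(h)m(h)$. Since the bias at $P$ tends to zero, $y^\iota$ converges to $S(P)-\sum_hP(h)m(h)$. This number is therefore the same for all $P\in\cB$. Call it $y$. The triple $Y=(y,\rho,m)$ is unbiased on $\cB$ and has $W_P(Y)\le e$ there.

Finally, fix $P\in\cB$. By \eqref{eq:box} there is $\eta>0$ such that $(1-\eta)P+\eta Q\in\cB$ for every $Q\in\cP$. Since $W$ is nonnegative and affine in the simulator, $W_Q(Y)\le e/\eta$. The bias is affine and vanishes at $P$ and at $(1-\eta)P+\eta Q$, so it vanishes at $Q$. Also $|\bbE_Q[Y]-y|\le(\bar\rho(\emptyset)\Var_Q(Y))^{1/2}$ is bounded on $\cP$. Hence $Y$ is proper. This proves $\su(S,\cB)\le e$, and the reverse inequality is in \eqref{eq:rules}.
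\end{proof}

\subsection{Proof relating to Proposition~\ref{prop:linearize}}\label{app:linearize}

We use one fact repeatedly. Let $X$ be an output that is integrable under $P_0$, and let $\cT$ be a finite set of complete transcripts of positive $P_0$-probability. By \eqref{eq:transcript}, the function $P\mapsto\bbE_P[X;\tau\in\cT]$ is a polynomial in finitely many of the numbers $P(h)$.

\begin{lemma}\label{lem:continuous}
If an algorithm stops almost surely on $\cP$ and its output $X$ is uniformly integrable over $\cP$, then $P\mapsto\bbE_P[X]$ is continuous. In particular, a target with a proper estimator is continuous.
\end{lemma}

\begin{proof}
Fix $P_0$ and $\epsilon>0$. Choose $b>0$ with $\sup_P\bbE_P[|X|;|X|>b]\le\epsilon$, and then $\cT$ with $\bbP_{P_0}(\tau\notin\cT)<\epsilon/b$. This probability is a polynomial in $P$, so the inequality persists near $P_0$. There $\bbE_P[X]$ is within $2\epsilon$ of the polynomial $\bbE_P[X;\tau\in\cT]$.
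\end{proof}

\begin{lemma}\label{lem:product}
If $T_1$ and $T_2$ have proper estimators, then so does $T_1T_2$. If moreover $T_1(P_0)=T_2(P_0)=0$, then $\inf_{\cB\ni P_0}\su(T_1T_2,\cB)=0$.
\end{lemma}

\begin{proof}
Let $K\ge1$ bound the second moments and costs of the two estimators. Average $n$ copies of each, all independent, and multiply the two averages. The result is a proper estimator of $T_1T_2$. Its cost is at most $2Kn$, and its second moment is at most $(T_1^2+K/n)(T_2^2+K/n)$. If both targets vanish at $P_0$, then by Lemma~\ref{lem:continuous} there is a box $\cB\ni P_0$ on which $T_1^2,T_2^2\le K/n$. Now \eqref{eq:balance} gives $\su(T_1T_2,\cB)\le2(8K^3/n)^{1/2}$, and $n$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linearize}]
Since $R$ is continuous, $\Var_P(Y)$ and $g(P)=\bbE_P[Y^2]$ have the same points of continuity. Under \eqref{eq:ui}, $g$ is continuous by Lemma~\ref{lem:continuous}. In general, $g$ is a sum over transcripts of nonnegative continuous functions, so it is lower semicontinuous. Each of its discontinuities then lies on the boundary of a closed set $\{g\le r\}$ with $r$ rational. These boundaries are nowhere dense, so the discontinuities form a meagre set.

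Let $g$ be continuous at $P_0$, let $K$ bound the cost of $Y$, and fix $\epsilon>0$. Choose $\cT$ with $\bbE_{P_0}[Y^2;\tau\notin\cT]<\epsilon$. The function $P\mapsto\bbE_P[Y^2;\tau\notin\cT]$ is $g$ minus a polynomial, so it is less than $\epsilon$ on some box $\cB\ni P_0$. Write
\[
R=G+T,\qquad G(P)=\bbE_P[Y;\tau\in\cT],\qquad T(P)=\bbE_P[Y;\tau\notin\cT].
\]
The output $Y\mathbf 1\{\tau\notin\cT\}$ is a proper estimator of $T$, so $\su(T,\cB)\le2\sqrt{K\epsilon}$ by \eqref{eq:balance}.

Expand the polynomial $G$ in the variables $z_h=P(h)-P_0(h)$, and let $S$ be the sum of its terms of degree at most one. Each $z_h$ has a proper estimator. Indeed, putting the queries of $h$ to a new draw, and stopping at the first answer that differs from $h$, produces a Bernoulli variable of mean $P(h)$ at bounded cost. By Lemma~\ref{lem:product}, every monomial in the $z_h$ has a proper estimator.

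Each of the finitely many terms of $G-S$ is a product of two monomials that vanish at $P_0$. By Lemma~\ref{lem:product} and \eqref{eq:rules}, we can shrink $\cB$ around $P_0$ until $\su(G-S,\cB)\le\epsilon$. Then $\su(R-S,\cB)\le2\sqrt{K\epsilon}+\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Proof relating to Proposition~\ref{prop:ratio}}\label{app:ratio}

\begin{proof}
(i) The idea is to recover $F$ and $Z$ by mixing the unknown simulator with two known ones. Take a box $\cB\ni P_*$ and a method $(A_N)$ for $R$ whose limiting loss is bounded on $\cB$. For $P',P\in\cP$ and $\eta\in[0,1]$,
\begin{equation}\label{eq:mix}
R\big((1-\eta)P'+\eta P\big)-R(P')=\frac{\eta Z(P)\,\big(R(P)-R(P')\big)}{(1-\eta)Z(P')+\eta Z(P)} .
\end{equation}
Since $R$ is not constant on $\cP$, this identity with $P'=P_*$ shows that it is not constant on $\cB$. Choose $Q_1,Q_2\in\cB$ with $R(Q_1)\ne R(Q_2)$, and disjoint compact intervals $I_1,I_2$ containing these values in their interiors. By \eqref{eq:mix} there is $\eta\in(0,1)$ such that, for all $P\in\cP$ and $j=1,2$,
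\[
P^{(j)}:=(1-\eta)Q_j+\eta P\in\cB,\qquad r_j:=R(P^{(j)})\in I_j .
\]
The definition of $r_j$ can be rearranged as
\[
F(P)-r_jZ(P)=\frac{1-\eta}\eta\big(r_jZ(Q_j)-F(Q_j)\big),\qquad j=1,2.
\]
This linear system for $(F(P),Z(P))$ has determinant $r_1-r_2$, which is bounded away from zero on $I_1\times I_2$. So $(F(P),Z(P))=\Psi(r_1,r_2)$ for a fixed Lipschitz map $\Psi$ on $I_1\times I_2$.

Given access to $P$, we can run $A_N$ on $P^{(j)}$. Each new draw is a draw from $P$ with probability $\eta$. Otherwise its answers are generated from the seed according to the known simulator $Q_j$. The expected cost is at most $\COST_{P^{(j)}}(A_N)$. Do this for $j=1,2$, project the outputs onto $I_1$ and $I_2$, and apply $\Psi$. The resulting methods for $F$ and $Z$ have limiting loss bounded on $\cP$. Proposition~\ref{prop:affine} now gives proper estimators of both.

(ii) We use a geometric series for $1/Z$, as in \cite{booth}. Let $\widehat Z_1,\widehat Z_2,\dots$ be independent copies of a proper estimator of $Z$, with second moment at most $K$. Put $w=Z_{\min}/(2K)$, so that $wZ_{\min}\le1/2$. Then
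\[
\bbE_P[(1-w\widehat Z_1)^2]\le1-2wZ_{\min}+w^2K=1-\tfrac32wZ_{\min}=:s\in(0,1).
\]
Choose $k\ge0$ with probability $p_k=(1-\sqrt s)s^{k/2}$, and output $w\,p_k^{-1}\prod_{i=1}^k(1-w\widehat Z_i)$. The second moment is at most $w^2\sum_ks^k/p_k<\infty$, the expected cost is bounded, and the mean is $w\sum_k(1-wZ)^k=1/Z$. So $1/Z$ has a proper estimator, and by Lemma~\ref{lem:product} so does $R$.

Fix $P_0$ and put $S_0=F-R(P_0)Z$. Then
\begin{equation}\label{eq:ratiolin}
R=R(P_0)+\frac{S_0}{Z(P_0)}+S_0\Big(\frac1Z-\frac1{Z(P_0)}\Big).
\end{equation}
The first two terms are affine. The last is a product of two targets that have proper estimators and vanish at $P_0$. By Lemma~\ref{lem:product}, $R$ is linearizable at $P_0$.
\end{proof}

\subsection{Proof relating to Proposition~\ref{prop:select}}\label{app:select}

\begin{proof}
List all pairs $(\cB_j,e_j)$, $j\ge1$, that consist of a box and a rational number $e_j>\su(R,\cB_j)$. Let $H_j$, $x_{j,h}$ and $r_j$ describe $\cB_j$ as in \eqref{eq:box}. Choose proper estimators $Y_j$ with $W_P(Y_j)\le e_j$ on $\cB_j$, and put $K_k=1+\max_{j\le k}\sup_{P\in\cP}W_P(Y_j)$.

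The pilot of order $k$ estimates $P(h)$, for each $h\in H_1\cup\dots\cup H_k$, by an average $\widehat P(h)$ of the Bernoulli variables described in Appendix~\ref{app:linearize}. By Chebyshev's inequality, the sample sizes can be fixed independently of $P$ so that the event
\[
E_k=\{|\widehat P(h)-P(h)|\le1/k\text{ for all these }h\}
\]
has probability at least $1-1/(kK_k)$. The pilot costs at most a constant $b_k$. It accepts an index $j\le k$ if $|\widehat P(h)-x_{j,h}|<r_j-1/k$ for all $h\in H_j$. It then selects an accepted index $\hat\jmath$ with the least $e_j$, or $\hat\jmath=1$ if none is accepted.

Let $k=k(N)$ be the largest $k\le N$ with $b_k\le\sqrt N$, so that $k(N)\to\infty$. The estimator $U_N$ runs this pilot and outputs the average of $N$ new independent copies of $Y_{\hat\jmath}$. If there is no such $k$, it omits the pilot and uses $Y_1$. Conditionally on the pilot, the output has mean $R(P)$. Hence $U_N$ is proper, and
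\[
\cL_N(U_N,P)\le\sum_j\bbP_P(\hat\jmath=j)\,W_P(Y_j)+N^{-1/2}.
\]

Let $P_N\to P$, and fix $j$ with $P\in\cB_j$. For large $N$ we have $j\le k$ and $|P_N(h)-x_{j,h}|<r_j-2/k$ for all $h\in H_j$. Run the pilot on $P_N$. On $E_k$, the index $j$ is accepted and every accepted box contains $P_N$, so $W_{P_N}(Y_{\hat\jmath})\le e_{\hat\jmath}\le e_j$. Off $E_k$ we have $W_{P_N}(Y_{\hat\jmath})\le K_k$. Thus $\cL_N(U_N,P_N)\le e_j+1/k+N^{-1/2}$. Let $N\to\infty$ and take the infimum over $j$.
\end{proof}

\subsection{Proof relating to Theorems~\ref{thm:main} and \ref{thm:ratio}}\label{app:main}

\begin{proof}
Suppose that $R$ has a proper estimator, so that $\kappa$ is finite by \eqref{eq:rules}. Let $(U_N)$ be the sequence in Proposition~\ref{prop:select}. We show that it is optimal at every $P$ at which $R$ is linearizable.

Given $\epsilon>0$, choose an affine $S$ and a box $\cB\ni P$ so small that
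\[
\su(R-S,\cB)\le\epsilon,\qquad\se(R,\cB)\le2\sqrt{\kappa(P)}+\epsilon .
\]
By \eqref{eq:rules}, $\se(S,\cB)\le\se(R,\cB)+\epsilon<\infty$. Using \eqref{eq:rules} again and then Proposition~\ref{prop:affine},
\[
\su(R,\cB)\le\su(S,\cB)+\epsilon=\se(S,\cB)+\epsilon\le2\sqrt{\kappa(P)}+3\epsilon .
\]
As $\epsilon$ is arbitrary, Proposition~\ref{prop:select} gives \eqref{eq:optimal}.

Theorem~\ref{thm:main} now follows from Proposition~\ref{prop:linearize}. In Theorem~\ref{thm:ratio}, a constant target can be output at no cost. If $R$ is not constant and $\kappa$ is finite somewhere, Proposition~\ref{prop:ratio} shows that $R$ has a proper estimator and is linearizable everywhere.
\end{proof}

\subsection{Proof relating to Corollary~\ref{cor:rmismc}}\label{app:rmismc}

\begin{proof}
Fix a tuning. The expected cost of $\widehat F$ is finite and is the same for all instances. We use the unbiasedness of the unnormalized particle measure: given $n_\alpha\ge1$, the mean of $F_\alpha^{n_\alpha}(\psi)$ is $\int\psi\,\mathbf L_\alpha\,d\pi_0$ for every bounded measurable $\psi$; see \cite{delmoral} and \cite[Proposition~3.1]{lycl}. The total mass of $F_\alpha^{n_\alpha}$ is at most $C$, because it is a product of averages of powers of $\mathbf L_\alpha$ whose exponents sum to one. For $\psi=\Delta(L_\alpha\zeta_\alpha)/\mathbf L_\alpha$, the Cauchy--Schwarz inequality and \eqref{eq:rates} give
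\[
\bbE\big[F_\alpha^{n_\alpha}(\psi)^2\mid n_\alpha\big]\le C\int\psi^2\,\mathbf L_\alpha\,d\pi_0\le C^3\,2^{-\alpha\cdot\beta}.
\]
We have $\bbE[n_\alpha^2]\le n^2p_\alpha$, and at most $n$ terms in \eqref{eq:rmismc} are nonzero. So for a finite set $\mathcal I$ of indices, the sum of the terms with $\alpha\notin\mathcal I$ has second moment at most $nC^3\sum_{\alpha\notin\mathcal I}2^{-\alpha\cdot\beta}/p_\alpha$. This tends to zero as $\mathcal I$ increases. The terms with $\alpha\in\mathcal I$ are bounded uniformly over the class, and their means are $\int\Delta(L_\alpha\zeta_\alpha)\,d\pi_0$. Hence $\widehat F(\zeta)$ is a proper estimator of $f(\zeta)$ that satisfies \eqref{eq:ui}.

By Proposition~\ref{prop:ratio}(ii), $R=\pi(\varphi)$ has a proper estimator, so $\kappa$ is finite. Theorem~\ref{thm:ratio} provides a sequence $(U_N)$ that is optimal everywhere. It remains to bound $\kappa(P_0)$ for any instance $P_0$ and any tuning.

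The output $Y=(\widehat F(\varphi)-R(P_0)\widehat F(1))/Z(P_0)$ is a proper estimator of the middle term of \eqref{eq:ratiolin}. Its mean under $P_0$ is zero, and its second moment is continuous by Lemma~\ref{lem:continuous}. By \eqref{eq:rules}, \eqref{eq:ratiolin}, Lemma~\ref{lem:product} and \eqref{eq:balance},
\[
2\sqrt{\kappa(P_0)}\le\inf_{\cB\ni P_0}\su(R,\cB)\le2\big(\Var_{P_0}(Y)\,\COST(\widehat F)\big)^{1/2}.
\]
Together with \eqref{eq:product}, this proves \eqref{eq:tuning}.
\end{proof}

\subsection{Proof relating to Proposition~\ref{prop:sharp}}\label{app:sharp}

We need a version of the sequential information identity of Wolfowitz \cite{wolfowitz}. For a proper estimator $Y$, let $\nu$ be the total number of tosses and $\Xi_n$ the sum of the outcomes of coin $n$. At $\theta=0$ the $\Xi_n$ are centred and orthogonal, and $\bbE_0[\Xi_n^2]=k_n$, the expected number of tosses of coin $n$. Here $\sum_nk_n=\bbE_0[\nu]<\infty$.

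\begin{lemma}\label{lem:coins}
Let $|v_n|\le1$ for all $n$, and suppose that the class contains $\theta=tv$ for all small $|t|$. Then $t\mapsto\bbE_{tv}[Y]$ is differentiable at $0$, with derivative $\sum_nv_n\bbE_0[Y\Xi_n]$.
\end{lemma}

\begin{proof}
Let $\Lambda_j$ be the likelihood ratio, for $tv$ against $0$, of the first $\min(j,\nu)$ tosses, and let $\Lambda$ be that of all the tosses. The variables $\Xi^{(j)}=\partial_t\Lambda_j|_{t=0}$ converge in $L^2$ to $\Xi=\sum_nv_n\Xi_n$. The function $\bbE_{tv}[Y;\nu\le j]$ is a polynomial in $t$, with derivative $\bbE_0[Y\Xi;\nu\le j]$ at $0$.

If $K$ bounds the second moment of $Y$, the Cauchy--Schwarz inequality and the bound $(\sqrt x-1)^2\le x-1-\log x$ give
\[
\big|\bbE_{tv}[Y;\nu>j]-\bbE_0[Y;\nu>j]\big|^2\le4K\,\bbE_0[\Lambda-1-\log\Lambda;\nu>j].
\]
Condition on the seed and the first $j$ tosses. The conditional mean of $\Lambda$ is at most $\Lambda_j$. For $|t|\le1/2$, each later toss adds at most $-\frac12\log(1-t^2)\le t^2$ to the conditional mean of $-\log\Lambda$. Hence
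\[
\limsup_{t\to0}\,t^{-2}\,\bbE_0[\Lambda-1-\log\Lambda;\nu>j]\le\tfrac12\bbE_0[(\Xi^{(j)})^2;\nu>j]+\bbE_0[(\nu-j)^+].
\]
The right side tends to zero as $j\to\infty$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) The absolute value of the mean of $N$ tosses has MSE at most $1/N$, so $\kappa\le1$. By Lemma~\ref{lem:coins}, a proper estimator would make $|\theta|$ differentiable at $0$.

(b) Toss each coin $\lceil\sqrt N\rceil$ times, select one with the largest absolute sample mean, and output the mean of $N$ new tosses of it. If some $\theta_n$ is nonzero, the probability of selecting another coin is $o(1/N)$ by Hoeffding's inequality. If $\theta=0$, every coin has the right mean. Hence $\kappa\le1$. For a proper estimator, Lemma~\ref{lem:coins} along the coordinate axes gives $\bbE_0[Y\Xi_n]=1$ for each $n$. By Bessel's inequality $\Var_0(Y)\ge\sum_n1/k_n$, while the cost is $\sum_nk_n$. The product is at least $k^2$.

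(c) The mean of $N$ tosses of coin $N$ has MSE at most $1/N+4^{-N}$, so $\kappa\le1$. For a proper estimator, Lemma~\ref{lem:coins} along the $n$th axis gives $\bbE_0[Y\Xi_n]=0$ for $n\ge1$. Along $v=(1,1,\dots)$ it gives $\sum_{n\ge0}\bbE_0[Y\Xi_n]=1$. Hence $\bbE_0[Y\Xi_0]=1$ and $\Var_0(Y)\ge1/k_0$, while the cost is at least $bk_0$.

Finally, an unbiased estimator with bounded output and cost is given in (b) by the sum of one toss of each coin, and in (c) by one toss of coin $0$.
\end{proof}

\end{document}
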